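# Sharp predictability bounds for manipulation-resistant price indices, with application to the aggregation of cryptocurrency quotes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reference price built from several venues is expected to be timely, resistant to manipulation and unpredictable. We determine how far these requirements are compatible. In our model the venues have fixed weights. Each honest quote is a martingale of standard deviation at most $\sigma$, plus a perturbation of expected total variation at most $g$. Venues of total weight at most $\varepsilon$ quote arbitrarily. At each of $T$ dates, the index must lie between the weighted $\alpha$ and $1-\alpha$ quantiles of the current quotes. Its predictability is the largest expected gain, before fees, from trading it with positions bounded by one.

Let $G=\sigma+g$. If $\varepsilon\le\alpha$, $2\alpha+\varepsilon<1$ and no venue weighs more than $\varepsilon$, we prove that the least possible worst-case predictability is of order
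$$G+(\varepsilon^2\sigma^2GT)^{1/3},$$
with constants depending only on $\alpha$ and $1-2\alpha-\varepsilon$. An explicit index, tuned with the model parameters, attains this order. Under the same assumptions, the optimal order is $G+\varepsilon\sigma\sqrt T$ for indices that pass on every common price move at once, while weighted means and medians of the current quotes have predictability at least $\varepsilon\sigma(T-1)/6$. The threshold is sharp: if $2\alpha+\varepsilon>1$ and the weights are fine enough, the predictability of every admissible index grows at least linearly in $T$.

KEYWORDS: robust aggregation; weighted median; market manipulation; martingale property; minimax bounds

MSC2020: 60G42; 62C20; 62G35; 91G15

## 1 Introduction

**Context.** A digital asset trades on many venues, and their prices can differ for long periods [Makarov and Schoar, 2020]. Contracts are therefore marked and settled on an index. Among the qualities that [Paine and Knottenbelt, 2016] ask of such an index are Timeliness, Manipulation Resistance and the Martingale Property. The last one says that nobody should profit from forecasting the next move of the index.

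Resistance is usually understood one date at a time: a minority of venues should be unable to push the index outside the range of honest quotes. The minority can still move the index *inside* that range, and it knows in advance what it will do. We ask how much predictability this must create, and which index creates the least.

**State of the art for the methodologies.** Our starting point is [Allouche et al., 2024]. That paper proves concentration inequalities for weighted means and quantiles. It uses them to compare the Volume-Weighted Average Price (VWAP) and the Volume-Weighted Median (VWM) with a new Robust Weighted Median (RWM). It also argues informally that RWM has the Martingale Property, because it only uses data from a short time window. Its theorems concern a single window and do not address this property.

The work on optimal design that we know of concerns a single fixing. [Duffie and Dworczak, 2021] derive optimal linear benchmarks when traders have incentives to distort them. [Müller et al., 2026] compute the cost of moving weighted means and medians of automated market maker quotes.

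**State of the art for the mathematical analysis.** Our measure of predictability is the mean variation of quasimartingale theory [Rao, 1969]. Order statistics of continuous semimartingales are known to contain local time terms [Banner and Ghomrasni, 2008], so a median of martingales need not be a martingale.

Our notion of resistance, and the use of trimming to secure it, come from approximate Byzantine agreement [Dolev et al., 1986]. A threshold of one third is classical in that field [Pease et al., 1980]. The closest earlier problem is the stability of repeated consensus [Dolev and Rajsbaum, 2003; Davidovitch et al., 2007]. It counts how often a fault-tolerant decision must change, with or without memory. Here the index may move as much as it likes, and only the predictable part of its motion is charged.

Our construction borrows three further ideas: moving a path only when a constraint forces it to move (see [Łochowski and Miłoś, 2013]), testing the martingale property by betting [Shafer and Vovk, 2001], and Doob's upcrossing strategy.

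**Contributions.** We determine the optimal predictability up to constants, under the assumptions listed in the abstract.

First, we prove a lower bound for all resistant indices, whatever their memory (Theorem 2.2). Let $\Gamma_0$ be the worst-case predictability in honest markets, and $\Gamma_\varepsilon$ the same quantity when a weight $\varepsilon$ is manipulated. Then
$$\Gamma_0\,\Gamma_\varepsilon^2\ \ge\ c\,\varepsilon^2\sigma^2G\,T .$$
The manipulation in the proof cannot be detected, since the quotes have exactly the same law as in an honest market.

Second, we construct a one-parameter family of indices that attains this trade-off (Theorem 2.3). Up to a constant, every resistant index is matched by one member of the family, both in honest markets and under manipulation (Corollary 2.4). The constants do not depend on the number of venues.

Last, we quantify the cost of three common design choices. A fixed time window makes predictability grow linearly in $T$ (Theorem 2.1). This covers VWAP, VWM and RWM, so locality in time does not provide the Martingale Property. Passing on every common move at once raises the optimal exponent from $1/3$ to $1/2$ (Theorem 2.5). Asking for too much resistance raises it to $1$, even with unlimited memory (Theorem 2.6).

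**Organization of the paper.** Section 2.1 sets up the model, Section 2.2 states the bounds and Section 2.3 defines the optimal index. Section 3 concludes. All proofs are in Appendix A.

## 2 Main theoretical results

### 2.1 Probabilistic setting

There are $n$ venues with fixed weights $w_i>0$ summing to one, for instance their shares of past volume. We write $w(J)=\sum_{i\in J}w_i$. The quote of venue $i$ at date $t\in\{0,\dots,T\}$ is $X^i_t\in\mathbb R$. It is measured from a common opening value, so that $X_0=0$. We write $\Delta Y_t=Y_t-Y_{t-1}$ and $\mathrm{TV}(Y)=\sum_{t=1}^T|\Delta Y_t|$. Throughout,
$$T\ge1,\qquad 0<\alpha<\tfrac12,\qquad 0\le\varepsilon\le\alpha,\qquad \sigma>0,\qquad g\ge0,\qquad G:=\sigma+g .$$

**Indices.** An *index* is a sequence of Borel functions $I_t=I_t(X_0,\dots,X_t)$ with $I_0=0$. For $y\in\mathbb R^n$ and a set $J$ with $w(J)>2\alpha$, let
$$a(y,J):=\min\{x: w\{i\in J:y_i\le x\}>\alpha\},\qquad b(y,J):=\max\{x: w\{i\in J:y_i\ge x\}>\alpha\}.$$
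We omit $J$ when it contains all venues, and set $a_t=a(X_t)$ and $b_t=b(X_t)$. An index is *$\alpha$-resistant* if
$$a_t\le I_t\le b_t\qquad\text{at every date, for every path of quotes.}\tag{2.1}$$
Equivalently, $I_t$ lies in the range of the current quotes of every set of venues of weight at least $1-\alpha$. Condition (2.1) thus expresses both timeliness and resistance.

**Markets.** The class $\mathcal M_\varepsilon$ consists of all quote processes $X$, adapted to some filtration $(\mathcal F_t)$, that satisfy the following assumption.

**($\mathbf H_\varepsilon$):** There is a non-random set $H$ of *honest* venues with $w(H)\ge1-\varepsilon$. For each $j\in H$, we have $X^j=M^j+A^j$, where $M^j$ is an $(\mathcal F_t)$-martingale started at $0$, and
$$\mathbb E[(M^j_T)^2]\le\sigma^2,\qquad \mathbb E[\mathrm{TV}(A^j)]\le g .$$

The index does not know $H$. Nothing is assumed about the other quotes, or about dependence between venues. The martingale $M^j$ can contain an efficient price and a persistent venue premium. The term $A^j$ can contain microstructure noise and mean reversion.

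**Predictability.** For an adapted integrable process $Y$, let
$$\Gamma(Y):=\sum_{t=1}^T\mathbb E\big|\mathbb E[\Delta Y_t\mid\mathcal F_{t-1}]\big|=\sup_{\phi}\ \mathbb E\sum_{t=1}^T\phi_t\,\Delta Y_t ,\tag{2.2}$$
where $\phi$ ranges over predictable processes with $|\phi_t|\le1$. We set $\Gamma(Y)=\infty$ if $Y$ is not integrable. This quantity vanishes exactly for martingales, and it is at most $g$ for an honest quote. For an index, define
$$\Gamma_\varepsilon(I):=\sup_{\mathcal M_\varepsilon}\Gamma(I).$$
Clearly $\Gamma_0(I)\le\Gamma_\varepsilon(I)$. Increasing $T$ with $\sigma$ and $g$ fixed corresponds to publishing the index more often over a fixed period.

### 2.2 Predictability bounds

Most of the lower bounds require that any single venue could be the manipulated one.

**($\mathbf H_w$):** $\max_i w_i\le\varepsilon$.

We begin with the aggregators in current use.

**Theorem 2.1** (Finite windows)**.** *Assume* ($\mathbf H_w$). *Suppose that $I_t=f(X_{t-\ell+1},\dots,X_t)$ for $t\ge\ell$, where $f$ returns $x$ whenever all its inputs equal $x$. Then*
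$$\Gamma_\varepsilon(I)\ge\frac{\varepsilon\sigma}{6}\big(\lfloor T/\ell\rfloor-1\big).$$

With one trade per venue and date, and constant volumes, this applies with $\ell=1$ to VWAP, VWM and RWM. The next two theorems are our main results.

**Theorem 2.2** (Lower bound for all resistant indices)**.** *Assume* ($\mathbf H_w$). *There is $c>0$, depending only on $\alpha$, such that every $\alpha$-resistant index satisfies*
$$\Gamma_0(I)\ge c\,G\qquad\text{and}\qquad\Gamma_0(I)\,\Gamma_\varepsilon(I)^2\ge c\,\varepsilon^2\sigma^2G\,T.\tag{2.3}$$

**Theorem 2.3** (Matching upper bound)**.** *Let $\bar\varepsilon\in[0,\alpha]$ satisfy $2\alpha+\bar\varepsilon<1$, and let $\Lambda\ge G$. For arbitrary weights, the index $I^\Lambda$ of Section 2.3 is $\alpha$-resistant. For every $\varepsilon\in[0,\bar\varepsilon]$, it satisfies*
$$\Gamma_\varepsilon(I^\Lambda)\le C\Big(\Lambda+\varepsilon\sigma\sqrt{GT/\Lambda}\Big),\tag{2.4}$$
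*where $C$ depends only on $1-2\alpha-\bar\varepsilon$.*

Below, $\asymp$ denotes equality up to factors depending only on $\alpha$ and $1-2\alpha-\varepsilon$. For fixed $\alpha$, these factors stay bounded as $\varepsilon\to0$.

**Corollary 2.4** (Optimal predictability)**.**

1. *Assume* ($\mathbf H_w$) *and $2\alpha+\varepsilon<1$. Then*
$$\inf_{I\ \alpha\text{-resistant}}\Gamma_\varepsilon(I)\ \asymp\ G+(\varepsilon^2\sigma^2GT)^{1/3}.$$
2. *Let $\max_iw_i\le\bar\varepsilon\le\alpha$ and $2\alpha+\bar\varepsilon<1$. For every $\alpha$-resistant index $I$, there is $\Lambda\ge G$ such that $\Gamma_\varepsilon(I^\Lambda)\le C\,\Gamma_\varepsilon(I)$, simultaneously for $\varepsilon=0$ and for all $\varepsilon\in[\max_iw_i,\bar\varepsilon]$. Here $C$ depends only on $\alpha$ and $\bar\varepsilon$.*

The index $I^\Lambda$ often stands still when the quotes are dispersed. This is undesirable if the index is also used to measure volatility, as in [Allouche et al., 2024]. Say that an index is *pass-through* if adding the same path $(x_t)$, with $x_0=0$, to all quotes adds $x_t$ to $I_t$.

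**Theorem 2.5** (Pass-through indices)**.** *Assume* ($\mathbf H_w$) *and $2\alpha+\varepsilon<1$. Then*
$$\inf_{I\ \alpha\text{-resistant and pass-through}}\Gamma_\varepsilon(I)\ \asymp\ G+\varepsilon\sigma\sqrt T .$$

Finally, the condition $2\alpha+\varepsilon<1$ cannot be relaxed.

**Theorem 2.6** (Beyond the threshold)**.** *Suppose that the venues can be partitioned into three sets of weights at most $\alpha$, $\alpha$ and $\varepsilon$. This holds whenever $2\alpha+\varepsilon\ge1+2\max_iw_i$. Then every $\alpha$-resistant index satisfies $\Gamma_\varepsilon(I)\ge\sigma(2T-1)$.*

For example, take $n$ equally weighted venues, of which $f$ may be manipulated, with $1\le f<n/2$ and $\alpha=\varepsilon=f/n$. The optimal predictability grows like $T^{1/3}$ if $n\ge3f+1$, and at least linearly if $n\le3f$.

| Class of indices | Least worst-case predictability |
|---|---|
| Window of length $\ell$ (VWAP, VWM, RWM) | at least $\varepsilon(\lfloor T/\ell\rfloor-1)/6$ |
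| Resistant, $2\alpha+\varepsilon\ge1+2\max_i w_i$ | at least $2T-1$ |
| Resistant and pass-through, $2\alpha+\varepsilon<1$ | $\asymp1+(\varepsilon^2T)^{1/2}$ |
| Resistant, $2\alpha+\varepsilon<1$ | $\asymp1+(\varepsilon^2T)^{1/3}$ |

Table 1: The bounds for $\sigma=1$ and $g=0$, under ($\mathbf H_w$).

The cube root has a simple informal explanation. Take $\sigma=G=1$. While the central quotes are spread over a width $\rho$ or more, an index can move only when forced to, at a total cost of order $1/\rho$. When they are closer, it has to follow them. Two martingales accumulate a relative quadratic variation of order at most $\rho$ while they are within $\rho$ of each other. A manipulator who imitates honest venues therefore gains about $\varepsilon\sqrt{\rho T}$ from being followed. The two costs balance at $(\varepsilon^2T)^{1/3}$. The main difficulty in the upper bound is to ensure that no other behavior gains more.

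### 2.3 Final estimator

Fix $\bar\varepsilon$ and $\Lambda$ as in Theorem 2.3, and set
$$\gamma:=\frac{1-2\alpha-\bar\varepsilon}{3},\qquad\rho:=\frac{\sigma^2}{\Lambda},\qquad\kappa:=\frac{G\sigma^2}{\Lambda^2}.\tag{2.5}$$

**Trimmed mean.** Let $w(J)>2\alpha$. Denote by $U^+(y,J)$ and $U^-(y,J)$ the maximum and minimum of $\langle c,y\rangle$ over the vectors $c$ with $0\le c_i\le w_i\mathbb 1_{\{i\in J\}}$ and $\sum_ic_i=\alpha$. The mean of the quotes in $J$, after removing a weight $\alpha$ at each end, is
$$\mathtt{TM}(y,J):=\frac{\sum_{i\in J}w_iy_i-U^+(y,J)-U^-(y,J)}{w(J)-2\alpha}.\tag{2.6}$$

**Scores.** Let $\psi_r(y)=y^2/(2r)$ for $|y|\le r$, and $\psi_r(y)=|y|-r/2$ otherwise. For an ordered pair $(i,j)$, put $Y_t=X^i_t-X^j_t$, $s_0=0$ and
$$s_t:=\begin{cases}+1&\text{if }Y_t>8\rho,\text{ or if }s_{t-1}=+1\text{ and }Y_t>4\rho,\\-1&\text{if }Y_t<-8\rho,\text{ or if }s_{t-1}=-1\text{ and }Y_t<-4\rho,\\0&\text{otherwise.}\end{cases}$$
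Then define
$$\phi^{ij}_t:=\psi_{16\rho}'(Y_{t-1})+s_{t-1},\qquad B_{ij}(t):=-\sum_{u=1}^t\phi^{ij}_u\Delta X^i_u,\qquad Z_i(t):=\sum_jw_jB_{ij}(t)_+ .\tag{2.7}$$
Thus $B_{ij}$ is the gain from betting that venue $i$ will move towards venue $j$. Note that $|\phi^{ij}_t|\le2$ and $\phi^{ji}_t=-\phi^{ij}_t$.

**Rounds and committees.** Time is divided into rounds $(\tau_{k-1},\tau_k]$, for $k=1,\dots,N$, with $\tau_0=0$ and $\tau_N=T$. At a date $t$ of round $k$, the *committee* $J_t$ consists of the venues $i$ such that, for every $u\in(\tau_{k-1},t]$,
$$|X^i_u-X^i_{\tau_{k-1}}|\le\rho,\qquad\sum_{\tau_{k-1}<v\le u}(\Delta X^i_v)^2\le\rho^2,\qquad Z_i(u)\le\kappa k.\tag{2.8}$$
The committee can only shrink during a round. The round ends at the first date $\tau_k$ at which its weight is below $2\alpha+\gamma$, or at $T$ if there is no such date.

**Practical computation of $I^\Lambda$.** At each date, let $\widehat I_t$ be the projection of $I_{t-1}$ on $[a_t,b_t]$. Each round has three stages.

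1. *Holding.* Publish $I_t=\widehat I_t$ for $\tau_{k-1}<t<\nu_k$. Here $\nu_k$ is the first date of the round at which $\widehat I_t-I_{t-1}$ is nonzero and opposite in sign to an earlier move of the index in this round. If there is no such date, $\nu_k=\tau_k$.
2. *Tracking.* Publish $I_t=\mathtt{TM}(X_t,J_t)$ for $\nu_k\le t<\tau_k$.
3. *Closing.* Publish $I_{\tau_k}=\widehat I_{\tau_k}$.

This index relates to the criteria of [Paine and Knottenbelt, 2016] as follows.

*Timeliness and Manipulation Resistance.* Condition (2.1) holds on every path, even if $\sigma$ and $g$ are misspecified.

*Martingale Property.* Under ($\mathbf H_w$), no resistant index has it exactly, by (2.3). The family $I^\Lambda$ comes as close as possible, in the sense of Corollary 2.4.

*Verifiability.* The index is a deterministic function of the quotes and takes $O(n^2)$ operations per date.

*Parsimony.* Unlike RWM, the index has parameters: the levels $\alpha$ and $\bar\varepsilon$, and the two scales $\rho$ and $\kappa$.

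## 3 Conclusion

When no venue weighs more than the manipulator's share, every timely and resistant index is predictable, and its worst-case predictability is unbounded as publication becomes more frequent. The rate of growth depends on the design. It is at least linear for finite-window aggregators. Below the threshold $2\alpha+\varepsilon=1$, the optimal rate is $T^{1/2}$ with full pass-through and $T^{1/3}$ without it.

These are worst-case results for fixed venue weights, and the constants have not been optimized. Trading fees and the cost of distorting a venue are not modelled. Including them, and removing the need to know $\sigma$ and $g$, are natural next questions.

## A Proofs of main theoretical results

### A.1 General identities and inequalities

For an adapted integrable sequence $(u_t)$, write $\|u\|:=\sum_t\mathbb E|\mathbb E[u_t\mid\mathcal F_{t-1}]|$, so that $\Gamma(Y)=\|\Delta Y\|$. This is a seminorm, bounded by $\mathbb E\sum_t|u_t|$. It does not increase when $u_t$ is multiplied by a predictable factor in $[-1,1]$. Since $\varepsilon\le\alpha$, a resistant index lies in the range of the honest quotes. Hence it is integrable and $\Gamma_\varepsilon(I)<\infty$.

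If $\max_iw_i\le\theta\le1$, the venues can be partitioned into at most $3/\theta$ *groups* of weight at most $\theta$. Indeed, start from singletons and merge two groups whenever their total weight is at most $\theta$. At the end, at most one group weighs $\theta/2$ or less.

**Lemma A.1.** *Let $\Psi_r(y,z):=\psi_r(y+z)-\psi_r(y)-\psi_r'(y)z$, which is nonnegative by convexity. If $|y|\le r/2$ and $0<\lambda\le1/2$, then*
$$\Psi_r(y,z)\ge\lambda|z|-\lambda^2r/2 .$$

*Proof.* We have $\psi_r(y+z)=\max_{|p|\le1}\{p(y+z)-rp^2/2\}$. Take $p=y/r\pm\lambda$. □

**Lemma A.2.** *Let $w(J)>2\alpha$.*

1. *We have $a(y)\le a(y,J)\le\mathtt{TM}(y,J)\le b(y,J)\le b(y)$. If $[a(y,J),b(y,J)]\subset[p,q]$, then projecting any of the coordinates of $y$ on $[p,q]$ does not change $\mathtt{TM}(y,J)$.*
2. *We have $|\mathtt{TM}(y,J)-\mathtt{TM}(y',J)|\le3\sum_{i\in J}w_i|y_i-y_i'|/(w(J)-2\alpha)$.*
3. *Suppose that $\max_i|y_i|\le4\rho$, $J'\subset J$ and $w(J')\ge2\alpha+\gamma$. Replacing $J$ by $J'$ changes $U^\pm$ by at most $8\rho\,w(J\setminus J')$, and changes $\mathtt{TM}$ by at most $24\rho\,w(J\setminus J')/\gamma$.*

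*Proof.* (1) The outer inequalities follow from the definitions. The trimmed mean is the average, over $(\alpha,w(J)-\alpha)$, of the quantile function of $\sum_{i\in J}w_i\delta_{y_i}$. On that interval, this function takes values in $[a(y,J),b(y,J)]$. A projection leaves the distribution function unchanged on $[p,q)$, and leaves a weight at most $\alpha$ on each side of $[p,q]$. So it does not change these quantiles.

(2) Each of the three terms in the numerator of (2.6) changes by at most $\sum_{i\in J}w_i|y_i-y'_i|$.

(3) Take an optimal vector $c$ for $J$. Its mass on $J\setminus J'$ can be moved to $J'$, at a cost of at most $8\rho$ per unit. This proves the first claim. The numerator of (2.6) then changes by at most $20\rho\,w(J\setminus J')$ and the denominator by $w(J\setminus J')$. Since $|\mathtt{TM}|\le4\rho$, the second claim follows. □

**Lemma A.3.** *Let $j\in H$. For predictable $\phi$ with $|\phi_t|\le1$,*
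$$\mathbb E\max_t\Big|\sum_{u\le t}\phi_u\Delta X^j_u\Big|\le2G.\tag{A.1}$$
*Let $0=\tau_0<\dots<\tau_N=T$ be stopping times, with $N$ random, and let $O^j_k:=\max_{\tau_{k-1}\le t\le\tau_k}|X^j_t-X^j_{\tau_{k-1}}|$. Then*
$$\mathbb E\sum_{k\le N}O^j_k\le g+2\sigma\sqrt{\mathbb EN},\tag{A.2}$$
$$\mathbb E\,\#\Big\{k\le N:\ O^j_k>\rho\ \text{ or }\sum_{\tau_{k-1}<t\le\tau_k}(\Delta X^j_t)^2>\rho^2\Big\}\le\frac{2g}\rho+\frac{20\sigma^2}{\rho^2}.\tag{A.3}$$

*Proof.* The bound (A.1) follows from Doob's $L^2$ inequality. Set $\tau_k=T$ for $k>N$. On the $k$-th interval, let $o_k$ be the analogue of $O^j_k$ for $M^j$, let $q_k$ be the quadratic variation of $M^j$, and let $v_k$ be the total variation of $A^j$. Doob's inequality and orthogonality of increments give
$$\mathbb E\sum_ko_k^2\le4\sigma^2,\qquad\mathbb E\sum_kq_k\le\sigma^2,\qquad\mathbb E\sum_kv_k\le g.$$
Since $O^j_k\le o_k+v_k$, the Cauchy–Schwarz inequality gives (A.2). The event in (A.3) forces one of $v_k$, $o_k$ and $\sqrt{q_k}$ to exceed $\rho/2$. Its indicator is therefore at most $2v_k/\rho+4(o_k^2+q_k)/\rho^2$. □

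**Lemma A.4.** *Let $\xi^0,\dots,\xi^m$ be independent with density $e^{-|x|}/2$, and let $\delta,\eta>0$. Let $F=f(\delta\xi^0+\eta\xi^1,\dots,\delta\xi^0+\eta\xi^m)$, where $f$ is Borel with at most linear growth. Then*
$$\frac1\delta\,\mathbb E[F\operatorname{sgn}\xi^0]=\frac1\eta\sum_{h=1}^m\mathbb E[F\operatorname{sgn}\xi^h].$$

*Proof.* Adding $u/\delta$ to $\xi^0$ has the same effect on $F$ as adding $u/\eta$ to each of $\xi^1,\dots,\xi^m$. Hence
$$\mathbb E\Big[F\,e^{|\xi^0|-|\xi^0-u/\delta|}\Big]=\mathbb E\Big[F\prod_{h=1}^me^{|\xi^h|-|\xi^h-u/\eta|}\Big].$$
Differentiate at $u=0$. Dominated convergence applies, because the exponential factors have uniformly bounded difference quotients near $0$. □

### A.2 Proof of Theorem 2.1

Form $m\le3/\varepsilon$ groups of weight at most $\varepsilon$. Let $y^h$ equal $\sigma$ on the first $h$ groups and $0$ on the others, and let $f_h=f(y^h,\dots,y^h)$. Since $f_0=0$ and $f_m=\sigma$, some $h$ satisfies $|f_h-f_{h-1}|\ge\sigma/m$.

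Reveal a fair sign $\zeta$ at date $1$. From then on, each venue $i$ outside group $h$ quotes $\zeta y^h_i$, and is therefore honest. Group $h$ alternates between $\sigma$ and $0$ every $\ell$ dates. On $\{\zeta=1\}$, the whole path is known at date $1$, and $I_\ell,I_{2\ell},\dots$ alternate between $f_h$ and $f_{h-1}$. Thus $\Gamma(I)\ge(\lfloor T/\ell\rfloor-1)\sigma/(2m)$. □

### A.3 Proof of Theorem 2.2

Write $\Gamma_0=\Gamma_0(I)$ and $\Gamma_\varepsilon=\Gamma_\varepsilon(I)$.

**Proof of the first bound in (2.3).** If all venues quote $g$ from date $1$ on, so does the index. Hence $\Gamma_0\ge g$.

Next, form $m'$ groups of weight at most $\alpha$, with $3\le m'\le3/\alpha$. At date $1$, a uniformly chosen group moves to $\sigma\sqrt{m'-1}$ and all the others move to $-\sigma/\sqrt{m'-1}$. Nothing moves afterwards. Every quote is a martingale of variance $\sigma^2$, and (2.1) forces $I_1=-\sigma/\sqrt{m'-1}$. Therefore
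$$\Gamma_0\ge\max\big(g,\ \sigma\sqrt{\alpha/3}\big).\tag{A.4}$$

**Proof of the second bound in (2.3).** Set $\Lambda:=400\,\alpha^{-3/2}\Gamma_0$, which is at least $G$ by (A.4). If $\Lambda>\sigma\sqrt T/2$, then $\Gamma_\varepsilon\ge\Gamma_0\ge\alpha^{3/2}\sigma\sqrt T/800$, and the claim follows from (A.4). We now assume that $\Lambda\le\sigma\sqrt T/2$.

*Step 1: parameters.* Let
$$K=\Big\lceil\frac{G\Lambda}{\sigma^2}\Big\rceil,\qquad L=\Big\lfloor\frac TK\Big\rfloor-1,\qquad R=\frac G{4K},\qquad\eta=\frac R{\sqrt{2L}},\qquad\delta=\frac\sigma{2\sqrt T}.$$
We have $G^2/\sigma^2\le K\le2G\Lambda/\sigma^2\le T/2$, so $L\ge1$ and $KL\ge T/3$. Also $\eta^2\ge R^2K/(2T)=RG/(8T)$. It follows that
$$\frac{\sigma^2}{8\Lambda}\le R\le\frac{\sigma^2}{4\Lambda},\qquad\eta T\ge\frac\sigma8\sqrt{GT/\Lambda}.\tag{A.5}$$

*Step 2: an honest market.* Form $m\le3/\varepsilon$ groups of weight at most $\varepsilon$. Group $h$ quotes $S_t+D^h_t$, where $S_0=D^h_0=0$. There are $K$ consecutive blocks, each made of $L$ *ordinary* dates followed by one *reset* date. Nothing moves after the last block. At an ordinary date,
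$$\Delta S_t=\delta\xi^0_t,\qquad\Delta D^h_t=\eta\xi^h_t,$$
where all the $\xi^h_t$ are independent with density $e^{-|x|}/2$, hence with variance $2$. Thus $\mathbb E[S_T^2]\le\sigma^2/2$, and $D^h$ gains a variance $R^2$ over the ordinary dates of a block. At a reset date, $S$ does not move, and there are two cases.

- If $g\ge\sigma$, the vector $D$ is set to zero. The resets of each quote have expected total variation at most $KR\le g$. The rest of the quote is a martingale of variance at most $\sigma^2/2+KR^2\le\sigma^2$.
- If $g<\sigma$, we toss an independent coin. With probability $1-1/(2K)$, the vector $D$ is set to zero. Otherwise it is multiplied by $2K$, and the market is frozen from then on. Each $D^h$ is a martingale orthogonal to $S$, and $\mathbb E[(D^h_T)^2]\le2K^2R^2=G^2/8\le\sigma^2/2$.

In both cases the market belongs to $\mathcal M_0$, for the filtration $(\mathcal F_t)$ generated by the variables $\xi$ and the coins.

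Put $Y=I-S$. By (2.1), a weight greater than $\alpha$ of the venues lies on each side of the index. Hence
$$\alpha Y_t^2\le\sum_iw_i(X^i_t-S_t)^2.\tag{A.6}$$
Let $r=\sigma^2/(\Lambda\sqrt\alpha)$, so that $r\ge4R/\sqrt\alpha$. For an ordinary date $t$, let $E_t\in\mathcal F_{t-1}$ be the event that the market is not frozen and $|Y_{t-1}|\le r/2$. The market is not frozen with probability at least $1/2$, and this depends only on the coins. Conditionally on it, (A.6) and Markov's inequality give $|Y_{t-1}|\le r/2$ with probability at least $3/4$. Summing over ordinary dates,
$$\sum_t\mathbb P(E_t)\ge\tfrac38KL\ge T/8.\tag{A.7}$$

*Step 3: manipulated markets with the same quotes.* Fix a group $h$ and enlarge the filtration by revealing $\xi^h_t$ at date $t-1$. The other groups remain honest, so this market belongs to $\mathcal M_\varepsilon$. The position $\mathbb 1_{E_t}\operatorname{sgn}\xi^h_t$ is now predictable, so
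$$\sum_t\mathbb E\big[\mathbb 1_{E_t}\operatorname{sgn}(\xi^h_t)\,\Delta I_t\big]\le\Gamma_\varepsilon .$$
Sum over $h$ and apply Lemma A.4 conditionally on the original $\mathcal F_{t-1}$. The growth condition holds by (2.1). We obtain
$$\sum_t\mathbb E\big[\mathbb 1_{E_t}\operatorname{sgn}(\xi^0_t)\,\Delta I_t\big]\le\frac{\delta m}\eta\,\Gamma_\varepsilon .\tag{A.8}$$

*Step 4: conclusion.* Return to the honest market. Since $S$ is a martingale and $|\psi_r'|\le1$, the bounds (A.6) and (A.4) give
$$\mathbb E\sum_{t=1}^T\Psi_r(Y_{t-1},\Delta Y_t)=\mathbb E\,\psi_r(Y_T)-\mathbb E\sum_{t=1}^T\psi_r'(Y_{t-1})\Delta I_t\le\frac\sigma{\sqrt\alpha}+\Gamma_0\le\frac{3\Gamma_0}\alpha .$$
Take $\lambda=\delta/r$, which is at most $1/4$. On $E_t$, Lemma A.1 yields
$$\Psi_r(Y_{t-1},\Delta Y_t)\ge\lambda\operatorname{sgn}(\xi^0_t)\,(\delta\xi^0_t-\Delta I_t)-\lambda\delta/2 .$$
All the other terms of the sum are nonnegative. Using $\mathbb E|\xi^0_t|=1$, (A.7) and (A.8), we get
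$$\frac{3\Gamma_0}\alpha\ \ge\ \frac{\delta^2T}r\Big(\frac1{16}-\frac{m\Gamma_\varepsilon}{\eta T}\Big)=\frac{100\,\Gamma_0}\alpha\Big(\frac1{16}-\frac{m\Gamma_\varepsilon}{\eta T}\Big).$$
Hence $\Gamma_\varepsilon\ge\eta T/(32m)$. By (A.5), this gives $\Gamma_\varepsilon\ge\varepsilon\sigma\sqrt{GT/\Lambda}/768$. Squaring and substituting the value of $\Lambda$ proves (2.3). □

### A.4 Proof of Theorem 2.3 and Corollary 2.4

Write $I=I^\Lambda$. Resistance follows from the construction and Lemma A.2(1). Fix a market in $\mathcal M_\varepsilon$ with $\varepsilon\le\bar\varepsilon$. The dates $\tau_k$ and $\nu_k$ are stopping times, and $\rho\le\sigma\le G\le\Lambda$. Constants $C$ depend only on $\gamma$.

**Step 1: the number of rounds.** By (A.1),
$$\mathbb E\max_t|B_{ji}(t)|\le4G\qquad\text{for all }j\in H\text{ and all }i.\tag{A.9}$$
Hence $\bar Z:=\sum_{j\in H}w_j\max_tZ_j(t)$ has expectation at most $4G$.

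At the end of a round $k<N$, the excluded venues weigh more than $\bar\varepsilon+2\gamma$. The honest ones among them therefore weigh more than $2\gamma$. So at least one of two cases occurs.

- Honest venues of weight greater than $\gamma$ have violated the score condition in (2.8). Then $\gamma\kappa k\le\bar Z$, which is possible for at most $\bar Z/(\gamma\kappa)$ values of $k$.
- Honest venues of weight greater than $\gamma$ have violated one of the other two conditions. By (A.3), the expected number of such rounds is at most $(2g/\rho+20\sigma^2/\rho^2)/\gamma$.

With (2.5), this gives $\mathbb EN\le C\Lambda^2/\sigma^2$. Using also (A.2),
$$\rho\,\mathbb EN\le C\Lambda,\qquad\kappa\,\mathbb EN\le CG,\qquad\mathbb E\sum_kO^j_k\le C\Lambda\quad(j\in H).\tag{A.10}$$

**Step 2: consequences of a reversal.** Consider a round with $\nu_k<\tau_k$, and let $x=I_{\nu_k-1}$. There are dates $t_+,t_-\in(\tau_{k-1},\nu_k]$ such that
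$$a_{t_+}\ge x\ge b_{t_-}.\tag{A.11}$$
Indeed, if the earlier moves were upward, take for $t_+$ the date of the last one and $t_-=\nu_k$. The other case is symmetric.

Call an honest venue $j$ a *witness* of the round if $X^j_{t_+}\ge x\ge X^j_{t_-}$. By (A.11), each of these two inequalities fails on a weight at most $\alpha$. Hence
$$\text{the witnesses weigh at least }1-2\alpha-\varepsilon\ge3\gamma.\tag{A.12}$$

For $\nu_k\le t<\tau_k$, each member of $J_t$ is within $2\rho$ of its own quotes at $t_+$ and $t_-$. By (A.11) and Lemma A.2(1),
$$x-2\rho\le a(X_t,J_t)\le I_t\le b(X_t,J_t)\le x+2\rho.\tag{A.13}$$

Call $i\in J_{\nu_k}$ *near* if $|X^i_{\tau_{k-1}}-x|\le3\rho$. A near venue stays within $4\rho$ of $x$ from date $\tau_{k-1}$, for as long as it belongs to the committee. Any other member stays on one fixed side of $[x-2\rho,x+2\rho]$.

Call $t$ *exposed* if $\nu_k<t\le\tau_k$ for some $k$. This is known at date $t-1$, as are $x$, the near venues and the witnesses of that round. Call an exposed date $t$ *live for $i$* if $i$ is near and $i\in J_t$. Define
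$$d^i_t:=\Delta X^i_t\,\mathbb 1_{\{t\text{ is live for }i\}},\qquad\mu_i:=\|d^i\| .$$

Within the round, let $z^i_{\nu_k}=X^i_{\nu_k}-x$ for near venues. Let $z^i_{\nu_k}=\pm2\rho$ for the other members of $J_{\nu_k}$, according to their side, and $z^i_{\nu_k}=0$ for non-members. At exposed dates, put $z_t=z_{t-1}+d_t$. Then $|z^i_t|\le4\rho$. By (A.13) and Lemma A.2(1),
$$I_t=x+\mathtt{TM}(z_t,J_t)\qquad\text{for }\nu_k\le t<\tau_k.$$
Finally, set $u_t:=\mathtt{TM}(z_t,J_{t-1})-\mathtt{TM}(z_{t-1},J_{t-1})$ at exposed dates, and $u_t:=0$ at all other dates.

**Step 3: reduction to $u$.** We show that
$$\mathbb E\sum_t|\Delta I_t-u_t|\le C\Lambda.\tag{A.14}$$
Let $P_t=\mathtt{TM}(X_t,H)$, which is well defined because $w(H)\ge2\alpha+3\gamma$. By Lemma A.2, we have $P_t\in[a_t,b_t]$. During round $k$,
$$|P_t-P_{\tau_{k-1}}|\le\Omega_k:=\frac1\gamma\sum_{j\in H}w_jO^j_k .$$

Consider a monotone run of projections in round $k$, which takes the index from $y$ to $y'$. If its last nonzero move occurs at date $t$, then $y'$ lies between $y$ and $P_t$. Therefore
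$$|y'-y|\le|y-P_{\tau_{k-1}}|-|y'-P_{\tau_{k-1}}|+2\Omega_k ,$$
and this also holds if there is no move. The holding stage is one such run and the closing date is another. Between them, the net displacement of the index is at most $2\rho$, by (A.13). So the projections of round $k$ have total size at most
$$|I_{\tau_{k-1}}-P_{\tau_{k-1}}|-|I_{\tau_k}-P_{\tau_k}|+5\Omega_k+2\rho .$$
Since $I_0=P_0=0$, their total size over all rounds is at most $5\sum_k\Omega_k+2\rho N$.

A round with $\nu_k<\tau_k$ makes three further contributions to (A.14):

- The move at $\nu_k$ is at most $2\rho$.
- The differences $|\Delta I_t-u_t|=|\mathtt{TM}(z_t,J_t)-\mathtt{TM}(z_t,J_{t-1})|$, for $\nu_k<t<\tau_k$, sum to at most $24\rho/\gamma$ by Lemma A.2(3).
- The term $|u_{\tau_k}|$ is at most $8\rho$.

Now (A.14) follows from (A.10).

**Step 4: reduction to individual venues.** At an exposed date, let $c^\pm_t$ be optimal vectors for $U^\pm(z_{t-1},J_{t-1})$, with ties broken by venue number. They are predictable. By optimality, the remainders
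$$R^\pm_t:=\pm\Big(U^\pm(z_t,J_{t-1})-U^\pm(z_{t-1},J_{t-1})-\langle c^\pm_t,d_t\rangle\Big)$$
are nonnegative. By (2.6),
$$\big(w(J_{t-1})-2\alpha\big)\,u_t=\langle w-c^+_t-c^-_t,\,d_t\rangle-R^+_t+R^-_t .$$
Sum the differences $U^\pm(z_t,J_{t-1})-U^\pm(z_{t-1},J_{t-1})$ over the exposed dates of one round. They telescope, apart from the changes of committee. Since $|U^\pm|\le2\rho$, Lemma A.2(3) bounds the absolute value of this sum by $12\rho$. As $0\le(c^\pm_t)_i\le w_i$, we get
$$\mathbb E\sum_tR^\pm_t\le12\rho\,\mathbb EN+\sum_iw_i\mu_i .$$
The factor $w(J_{t-1})-2\alpha$ is predictable and at least $\gamma$. With (A.10) and (A.14), we conclude that
$$\Gamma(I)\le C\Lambda+\|u\|\le C\Lambda+\frac3\gamma\sum_iw_i\mu_i.\tag{A.15}$$

**Step 5: honest venues.** Let $\theta^i_t$ be the indicator that $t$ is exposed, $i$ is near and $i\in J_{t-1}$. It is predictable. We have $d^i_t=\theta^i_t\Delta X^i_t$, except at the date when $i$ leaves the committee. This happens at most once per round. Hence, for $i\in H$,
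$$\mu_i\le g+2\,\mathbb E\sum_kO^i_k\le C\Lambda.\tag{A.16}$$

**Step 6: what the score controls.** Fix $i\notin H$. For $j\in H$, let $Y=X^i-X^j$, and let $(s_t)$ be the process used in (2.7). A *trip* is a maximal run of dates on which $s_t$ is constant and nonzero. Let $n_t$ be the number of trips started by date $t$.

The position $-s_{t-1}$ in $Y$ gains at least $4\rho$ on each completed trip. It gains at least $4\rho-|Y_t|$ on a trip that is still in progress at date $t$. Since $\phi^{ji}=-\phi^{ij}$, we have $B_{ij}(t)+B_{ji}(t)=-\sum_{v\le t}\phi^{ij}_v\Delta Y_v$. Together with $\psi_{16\rho}(y)\le|y|$, this gives the pathwise inequality
$$Q_{ij}(t):=\sum_{v\le t}\Psi_{16\rho}(Y_{v-1},\Delta Y_v)+4\rho\,n_t\ \le\ B_{ij}(t)+B_{ji}(t)+2|Y_t|.\tag{A.17}$$

Let $t_i$ be the last live date for $i$, or $0$ if there is none, and put $Q_{ij}=Q_{ij}(t_i)$. Suppose that $t_i>0$. Then $i$ belongs to the committee at $t_i$, so
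$$\sum_{j\in H}w_jB_{ij}(t_i)\le Z_i(t_i)\le\kappa N .$$
Moreover $|X^i_{t_i}|\le|x|+4\rho$, where $x$ is the level of the corresponding round. Every witness $j$ of that round satisfies $|x|\le\max_t|X^j_t|$. By (A.12),
$$|x|\le\frac1{3\gamma}\sum_{j\in H}w_j\max_t|X^j_t| .$$
Insert these bounds in (A.17), and use (A.1), (A.9) and (A.10). We obtain
$$\sum_{j\in H}w_j\,\mathbb E\,Q_{ij}\le CG.\tag{A.18}$$
Only pathwise and maximal inequalities were used, so $t_i$ need not be a stopping time.

**Step 7: manipulated venues.** Keep $i\notin H$ and $j\in H$. Define the predictable indicators
$$e^j_t:=\theta^i_t\,\mathbb 1_{\{j\text{ is a witness of the round of }t\}},\qquad\tilde e^j_t:=e^j_t\,\mathbb 1_{\{|Y_{t-1}|\le8\rho\}}.$$
By (A.12), we have $3\gamma\mu_i\le\sum_{j\in H}w_j\|e^jd^i\|$. Since $j$ is honest,
$$\|e^jd^i\|\le g+\mathbb E\sum_t\big|e^j_td^i_t-\tilde e^j_t\Delta X^j_t\big| .$$
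Fix $\lambda\in(0,1/2]$. The dates with $e^j_t=1$ are of three kinds.

*Dates at which $i$ leaves the committee.* There is at most one per round, and $d^i_t=0$ there. They contribute at most $2\sum_kO^j_k$.

*Live dates with $|Y_{t-1}|\le8\rho$.* Each contributes $|\Delta Y_t|$. By Lemma A.1 with $r=16\rho$, their total is at most $Q_{ij}/\lambda+8\lambda\rho T$.

*Live dates with $|Y_{t-1}|>8\rho$.* Each contributes $|\Delta X^i_t|$. At such a date, $X^i$ has stayed within $4\rho$ of $x$ since the start of the round. As $j$ is a witness, we have $Y_{t_+}\le4\rho$ and $Y_{t_-}\ge-4\rho$. Hence $s_{t_+}\ne+1$ and $s_{t_-}\ne-1$, whereas $s_{t-1}\neq0$ and $t_\pm\le t-1$. So a trip has started in this round before date $t$.

At most $n_{t_i}$ rounds therefore contain dates of the third kind. In each of them, the squares $(\Delta X^i_t)^2$ over live dates sum to at most $\rho^2$, by (2.8). Using $|y|\le y^2/(2\lambda\rho)+\lambda\rho/2$, these dates contribute at most
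$$\frac{\rho\,n_{t_i}}{2\lambda}+\frac{\lambda\rho T}2\le\frac{Q_{ij}}\lambda+\lambda\rho T .$$

Adding the three contributions, and using (A.10) and (A.18), gives $\mu_i\le C(\Lambda+G/\lambda+\lambda\rho T)$. Choose $\lambda=\min\big(1/2,\sqrt{G/(\rho T)}\big)$ and recall that $\rho=\sigma^2/\Lambda$. Then
$$\mu_i\le C\Big(\Lambda+\sigma\sqrt{GT/\Lambda}\Big)\qquad(i\notin H).\tag{A.19}$$
The venues outside $H$ weigh at most $\varepsilon$. Hence (A.15), (A.16) and (A.19) prove (2.4). □

**Proof of Corollary 2.4.** For the lower bound in (1), combine (2.3) with $\Gamma_\varepsilon\ge\Gamma_0$. For the upper bound, take $\bar\varepsilon=\varepsilon$ and $\Lambda=G+(\varepsilon^2\sigma^2GT)^{1/3}$ in (2.4).

For (2), take $\Lambda=\max(G,\Gamma_0(I))$. By (2.3), we have $\Lambda\le C\,\Gamma_0(I)$ and $\varepsilon\sigma\sqrt{GT/\Lambda}\le C\,\Gamma_\varepsilon(I)$ for each stated value of $\varepsilon$. Now apply (2.4). □

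### A.5 Proof of Theorem 2.5

**Lower bound.** Use the market of Appendix A.3 with $T$ ordinary dates, no resets, and $\delta=\eta=\sigma/(2\sqrt T)$. Each quote is a martingale of variance $\sigma^2$. By the pass-through property, $I-S$ is a function of $D$ alone. Hence $\mathbb E[\operatorname{sgn}(\xi^0_t)\Delta I_t]=\delta$.

The argument for (A.8), without the events $E_t$, now gives $\eta T\le m\,\Gamma_\varepsilon(I)$. Thus $\Gamma_\varepsilon(I)\ge\varepsilon\sigma\sqrt T/6$. The term $G$ comes from (A.4).

**Upper bound.** We build a pass-through process $F$ and apply Theorem 2.3 to the quotes $X^i-F$. The assumptions imply $\varepsilon<1/3$. In the construction of $F$, the constants $C$ are absolute.

Let $\beta=\sigma\sqrt T+g$, which bounds $\mathbb E[\mathrm{TV}(X^j)]$ for $j\in H$. Let $m_t$ be the smallest weighted median of the increments $\Delta X^i_t$, and put $v_t=\sum_{j\in H}w_j|\Delta X^j_t|$. Honest venues of weight at least $1/6$ satisfy $|\Delta X^j_t|\ge|m_t|$, so $|m_t|\le6v_t$.

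Divide time into periods. At date $t$, the set $\mathcal R_t$ contains the venues $i$ for which the sum of $|\Delta X^i_u-m_u|$, over the dates $u\le t$ of the current period, is at most $\beta$. The period ends at the first date with $w(\mathcal R_t)<1/2$, or at $T$.

Set $F_0=0$. At the last date of a period, let $\Delta F_t=m_t$. At other dates, let $\Delta F_t$ be the weighted mean of $\Delta X^i_t$ over $\mathcal R_t$. Adding a common path to the quotes leaves the periods and the sets $\mathcal R_t$ unchanged, so $F$ is pass-through.

Every period except possibly the last excludes honest venues of weight greater than $1/6$. The number $N'$ of periods therefore satisfies
$$\mathbb EN'\le1+\frac6\beta\,\mathbb E\sum_t(v_t+|m_t|)\le43 .$$

Let $\mathcal R_{t-}$ be the set of all venues at the first date of a period, and $\mathcal R_{t-1}$ otherwise. The coefficients $\pi^j_t=w_j\mathbb 1_{\{j\in\mathcal R_{t-}\}}/w(\mathcal R_{t-})$ are predictable, sum to one and satisfy $\pi^j_t\le2w_j$. Let $M^F$ be the martingale started at $0$ with increments $\sum_{j\in H}\pi^j_t\Delta M^j_t$. By Jensen's inequality, $\mathbb E[(M^F_T)^2]\le2\sigma^2$.

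At the last date of a period, $\big|\Delta F_t-\sum_{j\in H}\pi^j_t\Delta X^j_t\big|\le8v_t$. At other dates, this difference is at most
$$2\sum_{i\in\mathcal R_t\setminus H}w_i|\Delta X^i_t|\ +\ 2\sum_{j\in H\cap(\mathcal R_{t-}\setminus\mathcal R_t)}w_j|\Delta X^j_t|\ +\ 4\,w(\mathcal R_{t-}\setminus\mathcal R_t)\,v_t .$$
Over period $k$, the first term sums to at most $2\varepsilon(\beta+\sum_t|m_t|)$, where $t$ runs over that period. The other terms, including the last date, sum to at most $C\sum_{j\in H}w_jO^j_k$, where $O^j_k$ now refers to the periods. By (A.2), there is an absolute constant $C_0$ such that
$$g+\mathbb E[\mathrm{TV}(F-M^F)]\le g':=C_0\big(G+\varepsilon\sigma\sqrt T\big).$$

It follows that $\Gamma(F)\le g'$, and that the quotes $X^i-F$ satisfy ($\mathbf H_\varepsilon$) with parameters $(3\sigma,g')$. Let $I^\Lambda$ be the index of Theorem 2.3 for these parameters, with $\bar\varepsilon=\varepsilon$ and $\Lambda=3\sigma+g'$. The index $F+I^\Lambda(X-F)$ is $\alpha$-resistant and pass-through. By (2.4), its predictability is at most
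$$g'+C\big(3\sigma+g'+3\varepsilon\sigma\sqrt T\big),$$
where $C$ now depends only on $1-2\alpha-\varepsilon$. □

### A.6 Proof of Theorem 2.6

Reveal a fair sign $\zeta$ at date $1$. From then on, the first set quotes $\sigma\zeta$ and the second quotes $-\sigma\zeta$. Both sets are honest. The third set quotes $(-1)^t\sigma$.

At each date $t\ge1$, the venues whose quote differs from $(-1)^t\sigma$ weigh at most $\alpha$. So (2.1) forces $I_t=(-1)^t\sigma$, and $\Gamma(I)=\sigma(2T-1)$.

To obtain the partition, fill the first two sets one after the other, adding venues as long as the weight stays at most $\alpha$. If any venues remain, each of these sets weighs more than $\alpha-\max_iw_i$. The remainder then weighs less than $1-2\alpha+2\max_iw_i$, which is at most $\varepsilon$ under the stated condition. □
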